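# The Complexity of Data-Dependent Bounds for DP-SGD against Inference-time Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy analyses of DP-SGD usually give the attacker every intermediate model, although most attackers see only the last one. Cherubin et al. sought bounds against this *inference-time* attacker and suggested obtaining them from influence functions or black-box estimation. We determine the computational complexity of this task.

For every sampling rate below one, every noise level and every number of steps $T\ge2$, it is complete for statistical zero knowledge (SZK) to tell whether the final model leaks almost nothing about a record or as much as a linear loss would. This holds for convex losses that are arbitrarily close to linear. Unconditionally, any method that only evaluates the losses and their derivatives needs a number of evaluations exponential in the dimension.

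Hardness persists for logistic regression. Under the quadratic residuosity assumption, we construct two computationally indistinguishable families of datasets. On one, the final model hides a record's label from every attacker. On the other, an efficient attacker holding a key attains the closed-form advantage of Cherubin et al. The gap between efficient privacy audits and efficient privacy accountants therefore cannot be closed in general.

## 1 Introduction

A model trained with DP-SGD [1] may reveal whether a record was in its training set, or the value of one of the record's attributes. Cherubin et al. [12] measure these two risks directly. They give closed-form estimates of the attacker's advantage, including a data-dependent one for attribute inference.

Their attacker observes the whole training run. Their last technical section reports unsuccessful attempts to treat an attacker who receives only the final weights. It proposes two ways forward: quantifying the influence of the target record, and estimating the leakage from samples.

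**Worst-case bounds.** Hiding the intermediate models improves privacy for certain classes of convex losses [3, 14]. For unrestricted losses it does not, because a non-convex loss can record the run in the final weights [4, 8, 25]. Both kinds of result concern the worst member of a class. They do not tell a practitioner how much her own training task leaks.

**Data-dependent bounds.** Individual accountants [15, 26] adapt to the task, but they still account for every iterate. Audits attack the final model and often find far less leakage than accountants report [25]. One would like an algorithm that reads the loss and the dataset and returns the true value.

**Our approach.** We make DP-SGD encrypt its own output. An arbitrary program could do this easily. Here it must be done by noisy gradient steps on a fixed convex objective, with random batches and a small learning rate. Such steps never increase the distance between two parameter vectors. Our contributions are as follows.

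- Evaluating the final model's leakage is SZK-complete for nearly linear convex losses, for all fixed $p\in(0,1)$, $\sigma>0$ and $T\ge2$ (Theorem 1, Corollary 2).
- Without any complexity assumption, methods that access the losses through values and derivatives need $2^{\Omega(d)}$ queries in dimension $d$. This covers both approaches proposed in [12] (Corollary 3).
- For logistic regression, the problem is hard for the logarithmic-space version of SZK (Theorem 4, Corollary 5).
- Under a standard assumption, there are logistic regression tasks on which every efficient audit finds almost no leakage and every efficient sound accountant reports at least about the closed-form value. The truth can lie at either end (Corollary 6).

These are worst-case results, and our datasets are artificial. They rule out a general tight accountant, while leaving room for accountants that are tight under further assumptions on the data.

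## 2 Background and Preliminaries

### 2.1 DP-SGD

We identify a record with its loss $\ell_i:\mathbb R^d\to\mathbb R$. All our losses are differentiable, convex and 1-Lipschitz, so clipping at norm 1 has no effect. A loss is $\kappa$-smooth if its gradient is $\kappa$-Lipschitz.

DP-SGD starts from a public point $\theta_0$. For $t=0,\dots,T-1$, it places each of the $N$ records in the batch $L_t$ independently with probability $p$, and sets

$$\theta_{t+1}=\theta_t-\frac{\eta}{pN}\Big(\sum_{i\in L_t}\nabla\ell_i(\theta_t)-\sigma Z_t\Big),\qquad Z_t\sim\mathcal N(0,I).$$

### 2.2 Threat Models

An *instance* consists of $N-1$ records, two challenge records $\ell_0^*,\ell_1^*$, and the parameters $(\theta_0,\eta,p,\sigma,T)$.

> **Game 1 (inference-time attacker).** Draw a uniform bit $s$. Train on the $N-1$ records and $\ell_s^*$. The attacker receives the instance and $\theta_T$, and guesses $s$.

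**Membership inference (MIA).** The two challenge records are arbitrary, as in [12].

**Attribute inference (AI).** The two challenge records differ in one attribute. For us this is the label.

### 2.3 The Bayes security metric

Let $P_s$ be the law of $\theta_T$ given $s$. The optimal advantage is the total variation distance $\mathrm{Adv}=\mathrm{tv}(P_0,P_1)$, and the Bayes security [10] is $\beta^*=1-\mathrm{Adv}$.

An *accountant* is a randomized algorithm that maps an instance to a number. It is *sound* for a class of instances if, on each of them, its output is at least $\mathrm{Adv}$ with probability at least $9/10$.

**The linear benchmark.** Suppose the challenge losses are opposite linear functions of unit slope and all other losses vanish. Up to scaling, the attacker must distinguish $S+\mathcal N(0,T\sigma^2)$ from its negative, where $S\sim\mathrm{Bin}(T,p)$; compare [25]. The sign is an optimal test, and its advantage is

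$$\Lambda=\mathbb E\operatorname{erf}\Big(\frac{S}{\sigma\sqrt{2T}}\Big).$$

Jensen's inequality, and Taylor's theorem with $|\operatorname{erf}''|\le1$, give

$$0\le \operatorname{erf}\Big(\frac{p\sqrt T}{\sqrt2\,\sigma}\Big)-\Lambda\le\frac{p}{4\sigma^2}.$$

The first term is the leading term of the MIA bound in [12].

### 2.4 Statistical difference

A *sampler* is a circuit $C:\{0,1\}^n\to\{0,1\}^m$, which we identify with its output law on a uniform input. For two samplers, write $\Delta=\mathrm{tv}(C_0,C_1)$. We use two known results.

**Fact A (Sahai and Vadhan [24]).** For constants $0<b<a^2<1$ with $a>0$, deciding whether $\Delta\ge a$ or $\Delta\le b$ is SZK-complete.

**Fact B (Applebaum, Ishai and Kushilevitz [5]).** Suppose each output bit of $f$ is given by a branching program. In polynomial time one can construct a function $G(x,\rho)$, each of whose output bits depends on at most four input bits, with two properties. For uniform $\rho$, the law of $G(x,\rho)$ depends only on $f(x)$. The value $f(x)$ can be recovered from $G(x,\rho)$ in polynomial time.

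For samplers given by branching programs, deciding whether $\Delta\ge2/3$ or $\Delta\le1/3$ is complete for the class $\mathrm{SZK}_L$ [13]. This class contains quadratic residuosity.

## 3 Proof Strategy and Main Result

| Symbol | Meaning |
|---|---|
| $p,\sigma,T,\eta$ | Sampling rate, noise multiplier, number of steps, learning rate |
| $\mathrm{Adv}=1-\beta^*$ | Optimal advantage given the final model |
| $\Lambda$ | Advantage for linear losses |
| $\Delta$ | Total variation distance between the samplers $C_0,C_1$ |

We turn a pair of samplers into an instance whose advantage is near $0$ if $\Delta\approx0$ and near $\Lambda$ if $\Delta\approx1$.

**Looking ahead.** The construction has three parts.

1. The randomness of the first batch supplies secret bits.
2. The second step uses these bits to write a random mask, and an encryption of the mask, into the weights.
3. The randomness of later batches hides the secret bits.

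### 3.1 A Mask and Its Encryption

Take uniform bits $h_1,\dots,h_k$. Add the integer $\sum_i2^{i-1}h_i$ to the coordinate on which the challenge record acts. In other coordinates, store one sample from each $C_{h_i}$.

If $\Delta\approx1$, the samples determine the mask, and the attacker can subtract it. If $\Delta\approx0$, the samples are nearly independent of the mask, which then hides the record. This is the principle of lossy encryption [7, 21].

### 3.2 Computing with a Nearly Linear Loss

We need one gradient step to evaluate a complicated function. If $H$ is a smooth function, then $V H(x/V)$ has the same gradient values as $H$, while its Hessian is smaller by a factor of $V$. For large $V$, a tiny quadratic term makes it convex.

The random input must then vary on a scale larger than $V$. The Gaussian noise is too small for this, but the sampling noise of a large dataset is large enough.

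A nearly linear step cannot erase its input. We therefore read each secret bit from a low-order digit of a coordinate. Later sampling noise makes that digit nearly independent of the coordinate's final value.

### 3.3 Bayes Security of the Final Model

**Theorem 1.** *Fix rational $p,\gamma\in(0,1)$ and $\sigma>0$, and an integer $T\ge2$. Let $k=\lceil\log_2(4T/\gamma)\rceil$. A polynomial-time algorithm maps samplers $C_0,C_1:\{0,1\}^n\to\{0,1\}^m$ to an instance of dimension $d=k(n+m+1)+2$ with the following properties.*

1. *The initial point is $0$. All losses are convex, 1-Lipschitz and $\kappa$-smooth, with $\eta\kappa\le\gamma$.*
2. *The advantage satisfies*
$$\Lambda-k(1-\Delta)-\gamma\ \le\ \mathrm{Adv}\ \le\ \min\{\Lambda,\,2k\Delta\}+\gamma.$$
3. *Near any given point, the losses are determined by $n$, $m$ and at most $k$ evaluations of the samplers.*
4. *Deleting any non-challenge record, with $\eta/(pN)$ held fixed, changes the law of $\theta_T$ by at most $\gamma$ in total variation.*

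By the last property, the presence of every other record is well hidden, whatever the value of $\Delta$. All proofs appear in Appendix A.

## 4 Membership Inference

To state a complexity result we fix an encoding. The records are listed one by one. Each loss is given by a program that returns its rational gradient at any rational point, within a fixed polynomial time bound.

**Corollary 2.** *Fix $p,\sigma,T$ as in Theorem 1 and a rational $0<\gamma\le\Lambda^2/20$. On instances with convex, 1-Lipschitz, $\kappa$-smooth losses and $\eta\kappa\le\gamma$, it is SZK-complete to decide whether*
$$\mathrm{Adv}\ge\Lambda-2\gamma\qquad\text{or}\qquad\mathrm{Adv}\le2\gamma.$$

Suppose some problem in SZK has no randomized polynomial-time algorithm. Then every sound polynomial-time accountant reports at least $\Lambda-2\gamma$, with probability at least $1/2$, on some instances whose true advantage is at most $2\gamma$.

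### 4.1 Comparison with the training-time attacker

Consider an attacker who sees all iterates and learns which other records were sampled. Its likelihood ratio $R$ is a product of $T$ explicit ratios of two-component Gaussian mixtures. Its advantage $\mathbb E_{s=0}(1-R)_+$ can be estimated within $\gamma$ from $O(\gamma^{-2})$ training runs, following the Monte Carlo approach of Mahloujifar et al. [22].

Thus the risk from the stronger attacker is easy to evaluate, and the risk from the weaker attacker is hard to evaluate.

### 4.2 Influence functions and black-box estimation

A *local query* names a record and a point. It returns the value of the loss at that point and every derivative that exists there. Training runs, shadow models, per-record gradient norms, Hessians and influence functions can all be computed from local queries.

**Corollary 3.** *Fix $p,\sigma,T,\gamma$ as in Theorem 1. There is $c>0$ such that the following holds for all large $d$. Consider an accountant that is sound for the instances in part 1 of Theorem 1 and accesses the losses through at most $2^{cd}$ local queries. On some instance of dimension $d$, with polynomially many records and $\mathrm{Adv}\le\gamma$, it reports at least $\Lambda-\gamma$ with probability at least $4/5$.*

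The accountant's running time is unrestricted.

**Related work.** Exact optimal composition is #P-complete, but it can be approximated efficiently [23]. Verifying the privacy of a general program is hard [17], and black-box testing of general mechanisms faces sample complexity barriers [11, 18]. The latter results may choose an arbitrary mechanism. Here the mechanism is DP-SGD on convex losses, with prescribed privacy parameters.

The closest results for DP-SGD are the non-convex constructions of [4, 8, 25]. They show that some losses leak a great deal. They leave open whether an accountant can recognize the losses that leak little.

## 5 Attribute Inference

Theorem 1 places a circuit inside the loss. We now fix the loss to be the logistic loss,

$$\ell(\theta;\varphi,y)=\log\big(1+e^{\langle\varphi,\theta\rangle}\big)-y\langle\varphi,\theta\rangle,\qquad\|\varphi\|\le1,\quad y\in\{0,1\}.$$

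The challenge records are $(\varphi^*,0)$ and $(\varphi^*,1)$. Their gradients differ by the constant vector $\varphi^*$. Put

$$\mu=\frac{p\sqrt T}{\sigma},\qquad E_\mu=\operatorname{erf}\Big(\frac{\mu}{2\sqrt2}\Big).$$

The number $E_\mu$ is the leading term of the AI bound of [12] when the sensitivity is 1 at every step. For $p=1$, it is exactly the worst-case advantage of an attacker who sees the whole run.

### 5.1 Bayes Security of Logistic Regression

**Theorem 4.** *Fix rational $\mu>0$ and $\gamma\in(0,1)$. There are a polynomial $q$ and a polynomial-time algorithm that maps branching-program samplers $C_0,C_1$ of size $n$ to a labelled dataset, a vector $\varphi^*$, an initial point $\theta_0$ and a number $M$, with the following property.*

*Let $p\in(0,1]$, $\sigma$ and $T$ satisfy $p\sqrt T/\sigma=\mu$ and $pT\ge q(n)$. Set $\eta=\mu MN/T$. Then $\eta\le p$, and:*

1. *$|\mathrm{Adv}-E_\mu\Delta|\le\gamma$.*
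2. *Any test that distinguishes $C_0$ from $C_1$ with advantage $\Delta'$ yields, with polynomial overhead, an attacker with advantage at least $E_\mu\Delta'-\gamma$.*
3. *Flipping any other label changes the law of $\theta_T$ by at most $\gamma$ in total variation.*

The theorem covers full-batch training. It also covers the usual regime in which $\sigma$ is constant and $p$ is of order $1/\sqrt T$.

In the proof, a few coordinates move at a known speed and act as a clock. The clock switches groups of records on and off, and each group acts as a threshold gate. For most of the run, the challenge record's gradients accumulate in one coordinate. Shortly before the end, the gates compute the best guess of the label from that coordinate, encrypt the guess, and reset their inputs. The encryption takes its randomness from the Gaussian noise.

**Corollary 5.** *For logistic regression with $p\sqrt T/\sigma=\mu$, $\eta\le1$ and $T$ given in unary, estimating $\mathrm{Adv}$ within $E_\mu/8$ is $\mathrm{SZK}_L$-hard.*

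### 5.2 Limits of Accountants and Audits

One might hope that leakage which is hard to detect is also hard to exploit. This fails when whoever prepared the data keeps a key.

The *quadratic residuosity assumption* [21] concerns a product $W$ of two random $n$-bit primes. It states that, given $W$, no polynomial-time algorithm distinguishes a random square in $\mathbb Z_W^*$ from a random non-square of Jacobi symbol $+1$.

**Corollary 6.** *Fix $\mu,\gamma$ as in Theorem 4. Under the quadratic residuosity assumption, there are two efficiently samplable, computationally indistinguishable distributions $\mathsf{Safe}_n$ and $\mathsf{Leaky}_n$ on logistic regression instances such that, for large $n$:*

1. *Every instance from $\mathsf{Safe}_n$ has $\mathrm{Adv}\le2\gamma$.*
2. *On every instance from $\mathsf{Leaky}_n$, a polynomial-time attacker holding a key generated with the dataset has advantage at least $E_\mu-2\gamma$.*
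3. *On both distributions, every sound polynomial-time accountant reports at least $E_\mu-2\gamma$ with probability at least $9/10-o(1)$.*
4. *On both distributions, every polynomial-time attacker that knows the instance but has no key has expected advantage at most $2\gamma+o(1)$.*

**Related and future work.** Gradient descent is known to simulate computation on specially designed non-convex networks [2], and on soft-margin classifiers whose examples arrive in a chosen order [9]. Theorem 4 uses a fixed convex loss and no control over the order of examples. It also controls the whole law of the output.

Corollary 6 is related in spirit to undetectable backdoors [20] and to privacy backdoors in pretrained networks [16]. Here the model is linear and the training algorithm is run honestly.

We do not know whether logistic regression with $\eta\le1$ is hard for all of SZK. Our simulation loses amplitude at each circuit layer, which is why we use Fact B. It would also be useful to find checkable conditions on a dataset under which tight accounting is efficient.

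## 6 Conclusion

Hiding the intermediate models can remove almost all leakage about a record, but deciding whether it has done so is SZK-complete. Convexity, smoothness and a small learning rate do not make the problem easy. Under a standard assumption, neither does restricting to logistic regression. Tight data-dependent bounds against inference-time attackers will therefore need further assumptions about the training task.

## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[3] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

[4] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

[5] B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography in NC⁰. SIAM J. Comput., 2006.

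[6] P. Beame, S. Cook, H. J. Hoover. Log depth circuits for division and related problems. SIAM J. Comput., 1986.

[7] M. Bellare, D. Hofheinz, S. Yilek. Possibility and impossibility results for encryption and commitment secure under selective opening. Eurocrypt, 2009.

[8] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.

[9] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT, 2019.

[10] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, C. Troncoso. Bayes security: A not so average metric. CSF, 2023.

[11] G. Cherubin, K. Chatzikokolakis, C. Palamidessi. F-BLEAU: Fast black-box leakage estimation. IEEE S&P, 2019.

[12] G. Cherubin, B. Köpf, A. Paverd, S. Tople, L. Wutschitz, S. Zanella-Béguelin. Closed-form bounds for DP-SGD against record-level inference. arXiv:2402.14397.

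[13] Z. Dvir, D. Gutfreund, G. Rothblum, S. Vadhan. On approximating the entropy of polynomial mappings. ICS, 2011.

[14] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[15] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[16] S. Feng, F. Tramèr. Privacy backdoors: Stealing data with corrupted pretrained models. ICML, 2024.

[17] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP, 2020.

[18] A. Gilbert, A. McMillan. Property testing for differential privacy. Allerton, 2018.

[19] L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab., 2010.

[20] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[21] S. Goldwasser, S. Micali. Probabilistic encryption. JCSS, 1984.

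[22] S. Mahloujifar, A. Sablayrolles, G. Cormode, S. Jha. Optimal membership inference bounds for adaptive composition of sampled Gaussian mechanisms. arXiv:2204.06106.

[23] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.

[24] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. J. ACM, 2003.

[25] T. Steinke, M. Nasr, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR, 2025.

[26] D. Yu, G. Kamath, J. Kulkarni, T.-Y. Liu, J. Yin, H. Zhang. Individual privacy accounting for differentially private stochastic gradient descent. TMLR, 2023.

## A Proofs

### A.1 Proof of Theorem 1

Constants in $O(\cdot)$ depend on $p,\sigma,T,\gamma$. Let $1/a$ be a large integer multiple of $d$. We write $\mathrm{poly}$ for polynomials in $d$ that do not depend on $V$. The integer $V$ is chosen last, as a large power of $d$.

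**The losses.** A string $\omega\in\{0,1\}^{k(n+1)}$ lists bits $h_1,\dots,h_k$ and seeds $r_1,\dots,r_k$. Define

$$\Gamma(\omega)=\Big(a^{-1}C_{h_1}(r_1),\ \dots,\ a^{-1}C_{h_k}(r_k),\ \sum_i2^{i-1}h_i\Big)\in\mathbb R^{km+1}.$$

Write $\theta=(u,w,c)\in\mathbb R^{k(n+1)}\times\mathbb R^{km+1}\times\mathbb R$, and let $\omega(u)_i=\lfloor u_i\rfloor\bmod2$. Choose $C^2$ cutoffs $\chi_1,\chi_2,\chi_3:\mathbb R\to[0,1]$ as follows. They are piecewise polynomial with rational coefficients, and their first two derivatives are $O(a^{-2})$.

- $\chi_1(x)=1$ if $|x|\le a^{-2}+1$ and $\mathrm{dist}(x,\mathbb Z)\ge a$. It vanishes if $|x|\ge a^{-2}+2$ or $\mathrm{dist}(x,\mathbb Z)\le a/2$.
- $\chi_2=1$ on $[-1,1]$, and it vanishes outside $(-2,2)$.
- $\chi_3=1$ on $[3/4,5/4]$, and it vanishes outside $(1/2,3/2)$.

Set

$$H(u,w,c)=\chi_3(c)\prod_i\chi_1(u_i)\prod_j\chi_2(w_j)\cdot\big\langle\Gamma(\omega(u)),w\big\rangle .$$

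The cutoffs vanish near every discontinuity of $\omega(u)$, so $H$ is $C^2$. Its gradient and Hessian have norm at most an integer $K=\mathrm{poly}$ that depends only on $n$ and $m$. Its support lies in $(-R,R)^d$, where $R=T(a^{-2}+2)$.

Let $\mathrm{hub}(x)$ equal $x^2/2$ for $|x|\le R$ and $R|x|-R^2/2$ otherwise. Define

$$F(y)=K\sum_{i=1}^d\mathrm{hub}(y_i)-H(y),\qquad \Psi(\theta)=VF(\theta/V)-Vc,\qquad\lambda=K/V.$$

On $(-R,R)^d$ we have $0\preceq\nabla^2F\preceq2KI$. Off the support of $H$, the function $F$ is locally convex and locally $K$-smooth. These two open sets cover $\mathbb R^d$. Hence $\Psi$ is convex and $2\lambda$-smooth, and $\|\nabla\Psi\|\le V+\mathrm{poly}$.

The dataset has three kinds of records.

- There are $V^6$ *program records*, each with loss $\Psi/(pV^6)$.
- For each $i$ there are $Q$ *coin records* with loss $u_i/V$ and $Q$ with loss $-u_i/V$, where $Q=\lceil V^4/(2p(1-p)a^2)\rceil$.
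- The challenge loss is $\ell_s^*=(1-2s)\langle e,w\rangle$, where $e$ is the last basis vector of $\mathbb R^{km+1}$.

Take $\eta=pN$. (Any other learning rate can be obtained by rescaling $\theta$, which preserves $\eta\kappa$.) For large $V$, all losses are 1-Lipschitz and $N\le2V^6$, so $\eta\kappa\le4\lambda\le\gamma$. This proves part 1.

Part 3 holds because near any point either $H$ vanishes or $\omega$ is constant. For part 4, each non-challenge record has $Q'\ge Q$ identical copies. Deleting one changes the law of the number of sampled copies by $\mathrm{tv}(\mathrm{Bin}(Q',p),\mathrm{Bin}(Q'-1,p))=O(Q^{-1/2})$ per step.

**An ideal process.** In one step, the coin records add to $u_i$ a sum of $Q$ i.i.d. centered variables bounded by $1/V$. The mean central limit theorem [19] states that a sum of i.i.d. centered variables $X$ is within Wasserstein-1 distance $\mathbb E|X|^3/\mathbb EX^2$ of the centered Gaussian with the same variance. We may therefore couple each coin sum with such a Gaussian, with expected error at most $1/V$.

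Let $\xi_t$ be the vector of these Gaussians plus $\sigma Z_t^u$. Its entries are independent $\mathcal N(0,U^2)$ with $V/a\le U\le2V/a$. Let $B_t$ indicate that the challenge record is sampled. Define $\bar\theta_0=0$, $\bar\omega=\omega(\xi_0/V)$ and

$$\begin{aligned}
\bar u_{t+1}&=(1-\lambda)\bar u_t+\xi_t,\\
\bar w_{t+1}&=\bar w_t+\mathbf 1_{t=1}\Gamma(\bar\omega)+(2s-1)B_te+\sigma Z_t^w,\\
\bar c_{t+1}&=(1-\lambda)\bar c_t+V+\sigma Z_t^c.
\end{aligned}$$

Let $\rho_t$ be the number of sampled program records divided by $pV^6$. Consider the event on which all of the following hold:

- all entries of $\xi_t/U$ and $Z_t$ are at most $1/(2a)$ in absolute value, for $t\le T-2$;
- all coupling errors are at most $V^{-1/2}$;
- $|\rho_t-1|\le V^{-2}$ for all $t$;
- every entry of $\xi_0/V$ is at distance at least $2a$ from $\mathbb Z$.

The event fails with probability $O(da+d/\sqrt V)$. This follows from Markov's and Chebyshev's inequalities, and from the fact that a Gaussian of variance at least 1 has bounded density modulo 1.

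On this event, we claim that $\|\theta_t-\bar\theta_t\|\le\mathrm{poly}/\sqrt V$ for all $t\le T$. Assume the claim at some $t<T$. Then $\theta_t/V\in(-R,R)^d$, $\|w_t\|\le\mathrm{poly}$ and $|c_t/V-t|<1/4$. If $t\ne1$, then $H$ vanishes near $\theta_t/V$. If $t=1$, all cutoffs equal 1 near $\theta_1/V$, and $\omega(u_1/V)=\bar\omega$. In both cases,

$$\nabla\Psi(\theta_t)=\big(\lambda u_t,\ \lambda w_t-\mathbf 1_{t=1}\Gamma(\bar\omega),\ \lambda c_t-V\big).$$

The program records move $\theta_t$ by $-\rho_t\nabla\Psi(\theta_t)$. So the distance between the two processes grows by at most

$$|\rho_t-1|\,\|\nabla\Psi(\theta_t)\|+\lambda\|w_t\|+\sqrt{d/V}\le\mathrm{poly}/\sqrt V,$$

which proves the claim.

Neither the event nor $\theta_T-\bar\theta_T$ depends on $Z_{T-1}$. Conditionally on all other randomness, $\theta_T$ and $\bar\theta_T$ are Gaussians with covariance $\sigma^2I$. Therefore

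$$\mathrm{tv}(\theta_T,\bar\theta_T)\le O(da)+\mathrm{poly}/\sqrt V.\tag{1}$$

**The secret bits are hidden.** We have $\bar u_T=\sum_{t<T}(1-\lambda)^{T-1-t}\xi_t$. Since $T\ge2$, the coefficient of $\xi_0$ is at most that of the different vector $\xi_{T-1}$. Given $\bar u_T$, the entries of $\xi_0/V$ are therefore independent Gaussians of variance at least $1/(2a^2)$.

For such a Gaussian $Y$, the probabilities that $\lfloor Y\rfloor$ is even and odd differ by at most $\mathrm{tv}(Y,Y+1)\le a$. Hence, at a cost of $da$ in total variation, we may take $\bar\omega$ to be uniform and independent of $\bar u_T$.

After this change, $\bar u_T$ and $\bar c_T$ are independent of $\bar w_T$, and their laws do not depend on $s$. By (1), $\mathrm{Adv}$ is within $O(da)+\mathrm{poly}/\sqrt V$ of $\mathrm{tv}(W_0,W_1)$, where

$$W_s=\Gamma(\omega)+(2s-1)Se+\mathcal N(0,T\sigma^2I).$$

Here $\omega$ is uniform, $S\sim\mathrm{Bin}(T,p)$, and the three terms are independent.

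**Upper bound.** Revealing $\omega$ shows that $\mathrm{tv}(W_0,W_1)\le\Lambda$. Next, replacing every $C_{h_i}(r_i)$ by $C_0(r_i)$ changes each law by at most $k\Delta$. The mask is then independent of the other coordinates and uniform on $2^k$ consecutive integers. Shifting it by the integer $2S\le2T$ changes its law by at most $2T/2^k\le\gamma/2$. Thus $\mathrm{tv}(W_0,W_1)\le2k\Delta+\gamma/2$.

**Lower bound.** Rounding the first $km$ coordinates recovers all the samples $C_{h_i}(r_i)$, except with probability $O(da^2)$. The optimal test then recovers each $h_i$ with error probability $(1-\Delta)/2$. The attacker subtracts the decoded mask and outputs the sign of the last coordinate. Its advantage is at least $\Lambda-k(1-\Delta)-O(da^2)$.

Choosing $a$ and then $V$ makes the error terms total at most $\gamma/2$. This proves part 2. ∎

### A.2 Proofs of Corollaries 2 and 3

**Lemma 7.** *Consider an instance with $\eta\kappa\le1$ and $T$ given in unary, and let $\zeta>0$. In time polynomial in the size of the instance and $\log(1/\zeta)$, one can construct samplers $C_0,C_1$ and a grid such that $C_s$ is within $\zeta$ of the law of the grid cell containing $\theta_T$, and $|\mathrm{tv}(C_0,C_1)-\mathrm{Adv}|\le3\zeta$.*

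*Proof.* The density $f_s$ of $\theta_T$ is a mixture of Gaussians with covariance $\varsigma^2I$, where $\varsigma=\eta\sigma/(pN)$. So $\|\partial_if_s\|_1\le1/\varsigma$. Averaging $f_s$ over the cells of a grid of mesh $\vartheta$, one coordinate at a time, changes it by at most $d\vartheta/\varsigma$ in $L^1$. Rounding to the grid therefore changes $\mathrm{Adv}$ by at most $d\vartheta/\varsigma$. The same estimate shows that $\theta_T$ lies within $\vartheta'$ of a cell boundary with probability at most $2d\vartheta'/\vartheta+d\vartheta/\varsigma$.

Each update map is $(1+1/p)$-Lipschitz. Polynomially many bits of precision thus suffice to simulate $\theta_T$ within distance $\vartheta'$, except with probability $\zeta/3$. Take $\vartheta\le\zeta\varsigma/(3d)$ and $\vartheta'=\zeta\vartheta/(6d)$. ∎

*Proof of Corollary 2.* Hardness follows from Theorem 1 and Fact A with thresholds $1-\gamma/k$ and $\gamma/(2k)$. For membership, Lemma 7 reduces the problem to deciding whether $\Delta\ge\Lambda-3\gamma$ or $\Delta\le3\gamma$. Since $(\Lambda-3\gamma)^2>3\gamma$, Fact A applies. ∎

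*Proof of Corollary 3.* Apply Theorem 1 with $m=3n$ to functions $C_0,C_1$ given as oracles. Let $C_0$ be uniformly random, and consider two cases.

- $C_1$ is independent and uniformly random. The two ranges are disjoint with probability at least $1-2^{-n}$, and then $\mathrm{Adv}\ge\Lambda-\gamma$.
- $C_1=C_0\circ\pi$ for a uniformly random permutation $\pi$. Then $\Delta=0$ and $\mathrm{Adv}\le\gamma$.

By part 3 of Theorem 1, $q$ local queries can be answered with $kq$ oracle calls. Couple the two cases so that their answers agree until the accountant has called both $C_1(r)$ and $C_0(\pi(r))$ for some $r$. The calls made in the first case are independent of $\pi$, so this happens with probability at most $(kq)^22^{-n}$.

By soundness in the first case, the output in the second case is at least $\Lambda-\gamma$ with probability at least $9/10-2^{-n}-(kq)^22^{-n}$. This exceeds $4/5$ for $q\le2^{n/3}$ and large $n$. By averaging, some fixed instance of the second kind has the same property. Its dimension is $k(4n+1)+2$, and other dimensions follow by adding unused coordinates. ∎

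### A.3 Simulating threshold gates with logistic regression

A *gate system* on $\mathbb R^D$ is a list of $J$ gates. Gate $j$ has a nonzero vector $a_j\in\{-1,0,1\}^D$, a rational offset $b_j$, a rational weight $w_j\ge1$, and a window $I_j=[l_j,l_j')\subset[1/2,1]$ with rational endpoints. With $h=1/T$, its process is $X_0=0$ and

$$X_{t+1}=X_t+h\Big(s\mu e_1-\sum_{j:\,th\in I_j}w_ja_j\mathbf 1\{\langle a_j,X_t\rangle+b_j>0\}\Big)+\sqrt h\,Z_t.$$

**Lemma 8.** *Let $P\ge2$ be an integer that bounds $D$, $J$, $\mu$, $1/\mu$ and all $|b_j|$ and $w_j$. In time polynomial in $P$ and the description of the system, one can construct a labelled dataset, $\varphi^*$, $\theta_0$ and $M$, such that all non-challenge features have norm at most $1/P$ and the following holds.*

*Suppose $p\sqrt T/\sigma=\mu$, $\eta=\mu MN/T$, and $pT$ exceeds a fixed polynomial in $P$. Then $\eta\le p$. Moreover, writing $\theta_t=M(x_t,z_t)$ with $x_t\in\mathbb R^D$, there is a coupling in which, for all $t\le T$,*
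$$\mathbb E\|x_t-X_t\|^2\le P^{-2},\qquad\mathbb E\|z_t-\tilde z_t\|^2\le P^{-2}.$$
*Here $X$ is driven by the Gaussian noise of the first $D$ coordinates. The process $\tilde z$ is adapted to the run and independent of $X$, and its law does not depend on $s$.*

*Proof.* Write $\tilde O(\cdot)$ to hide fixed polynomials in $P$. Let $B$ be a large power of $P$, let $M=B^3$, and require $pT\ge B^7$.

**Three inequalities.** Let $\mathrm{sig}(x)=1/(1+e^{-x})$. For real $y,y',\zeta$ and $m>0$,

$$(y-y')\big(\mathrm{sig}(m(y+\zeta))-\mathbf 1\{y'>0\}\big)\ge-|\zeta|-1/m,\tag{2}$$

$$\mathrm{sig}(m(y-B))\le2(|y|+1/m)/B.\tag{3}$$

For (2), replace the first $y$ by $y+\zeta$ at a cost of $|\zeta|$. Then treat the two signs of $y'$ separately, using $x\,\mathrm{sig}(-x)\le1$. For (3), treat $y\ge B/2$ and $y<B/2$ separately.

Next, suppose $g_0=0$ and $g_{t+1}=g_t-hv_t+n_t$. Assume that $v_t$ is determined by the past and $\|v_t\|\le\bar v$, and that $n_t$ has conditional mean zero and $\mathbb E\|n_t\|^2\le h\nu$. Expanding the square gives, for $t\le T$,

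$$\mathbb E\|g_t\|^2\le2h\sum_{i<T}\mathbb E\max\{0,-\langle g_i,v_i\rangle\}+h\bar v^2+\nu.\tag{4}$$

**The dataset.** The vector $z$ has a coordinate $z^\circ$, initially $M$. It also has a coordinate $z^\tau$, initially $M\tau$, for each

$$\tau\in\{l_j-1/B,\ l_j,\ l_j',\ l_j'+1/B:\ j\le J\}.$$

The vector $x$ starts at $0$. We will show that $z_t/M$ follows the clock $\mathrm{cl}(t)=\big(1,((\tau-th)_+)_\tau\big)$. Choose $c_j$ so that $f_{jt}=\langle c_j,\mathrm{cl}(t)\rangle$ equals

$$-B+B(B+b_j)\big[(l_j'+\tfrac1B-th)_+-(l_j'-th)_+-(l_j-th)_++(l_j-\tfrac1B-th)_+\big].$$

Then $\|c_j\|_1=O(B^2)$. We have $f_{jt}=b_j$ when $th\in I_j$, and $f_{jt}=-B$ when $th$ is at distance at least $1/B$ from $I_j$.

To *add a vector $v$ with weight $w$* means to add $n_v=\lceil wP\|v\|_1/\mu\rceil$ records with label 0 and feature vector $\alpha v$, where $\alpha=w/(\mu n_v)$. These features have norm at most $1/P$. We add:

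- for each gate, the vector $(a_j,c_j/M)$ with weight $w_j$;
- for each $\tau$, the basis vector $e_\tau$ with weight $M$. We call these records *drivers*.

In all cases $1/\alpha=\tilde O(1)$. The challenge features are $\varphi^*=(1-B/M)e_1-(B/M)e_\circ$.

We have $N=\tilde O(M)$, so $\eta\le p$. Each logistic loss is convex and $\tfrac14$-smooth, so the gradient step of any set of records is nonexpansive.

Since $\eta/(pN)=M/(\sigma\sqrt T)$, the Gaussian noise in $\Theta=\theta/M$ is $\sqrt h\,Z_t$. A vector $v$ of weight $w$ moves $\Theta$, in conditional expectation, by $-hw\,\mathrm{sig}(M\alpha\langle v,\Theta\rangle)\,v$. The total sampling fluctuation in one step has second moment at most $h\mu^2N/(pT)=h\,\tilde O(B^{-4})$.

**The clock.** Let $\tilde z$ follow the recursion for $z$, with the same Gaussian noise and the same sampled drivers, and with all other records omitted. It has the stated independence properties.

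The drivers' step is nonexpansive and depends only on $z$. So $\|z_t-\tilde z_t\|$ is at most the total length of the omitted updates to $z$. Each record is sampled $\mathrm{Bin}(T,p)$ times, and this count has $L^2$ norm at most $\sqrt2\,pT$. Hence

$$\big(\mathbb E\|z_t-\tilde z_t\|^2\big)^{1/2}\le\frac{\sqrt2}{M}\Big(\sum_jw_j\|c_j\|+\mu B\Big)=\tilde O(1/B).\tag{5}$$

The process $y_t=\tilde z_t^\tau/M$ has drift $-h\,\mathrm{sig}(M^2\alpha y_t)$ and noise of second moment at most $2h/M^2$. Compare it with $y'_{t+1}=y_t'-h\mathbf 1\{y_t'>0\}$, $y_0'=\tau$, which stays within $h$ of $(\tau-th)_+$. By (2) and (4), $\mathbb E(y_t-y_t')^2=\tilde O(M^{-2})$. Also, $\tilde z_t^\circ/M-1$ is a centered Gaussian of variance at most $M^{-2}$. Combining these bounds with (5), the errors

$$\zeta_{jt}=\langle c_j,z_t\rangle/M-f_{jt}$$

have $L^2$ norm $\tilde O(B^2/M)=\tilde O(1/B)$.

**The gates.** Apply (4) to $g_t=x_t-X_t$, in which the Gaussian noise cancels. The vector $v_t$ is a sum of one term for each gate,

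$$w_ja_j\Big[\mathrm{sig}\big(M\alpha_j(\langle a_j,x_t\rangle+f_{jt}+\zeta_{jt})\big)-\mathbf 1\{th\in I_j\}\,\mathbf 1\{\langle a_j,X_t\rangle+b_j>0\}\Big],$$

and one term for the challenge record,

$$\mu e_1\Big[\big(1-\tfrac BM\big)\,\mathrm{sig}\Big(M\big((1-\tfrac BM)x_{t,1}-Bz_t^\circ/M\big)\Big)+\tfrac{sB}M\Big].$$

Both processes have drift of norm $\tilde O(1)$. So $\bar v=\tilde O(1)$, and $x_t$ and $g_t$ have $L^2$ norm $\tilde O(1)$. We bound the expected negative part of each term's inner product with $g_t$.

- If $th\in I_j$, inequality (2) gives $\tilde O(1/B)$.
- If $f_{jt}=-B$, inequality (3) and Cauchy–Schwarz give $\tilde O(1/B)$. The same argument handles the challenge term at every step.
- At most $2(T/B+1)$ steps remain for each gate, and each gives $\tilde O(1)$.

By (4), $\mathbb E\|g_t\|^2=\tilde O(1/B)$. Together with (5), this proves the lemma when $B$ is a large enough power of $P$. ∎

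### A.4 Proof of Theorem 4

We use amplification by iteration [14], combined with Pinsker's inequality, in the following form.

**Fact C.** Suppose two processes apply the same $j$ nonexpansive maps, each followed by independent $\mathcal N(0,\varsigma^2I)$ noise. If they start at distance $r$, their final laws are within $r/(2\varsigma\sqrt j)$ in total variation.

Suppose $\eta\le p$, and flip the label of a record with features $\varphi$ in the $j$-th step from the end only. Condition on the batches. If the record is sampled in that step, the update shifts by $\eta\|\varphi\|/(pN)$. By Fact C, the final law changes by at most $p\|\varphi\|/(2\sigma\sqrt j)$. Summing over $j$, flipping the label throughout the last $T'$ steps changes the final law by at most

$$\mu\|\varphi\|\sqrt{T'/T}.\tag{6}$$

**The circuit.** Apply Fact B to $(b,r)\mapsto C_b(r)$. This gives a function $G:\{0,1\}^{n'}\to\{0,1\}^{m'}$ whose first input bit is $b$. Its $j$-th output depends on a set $S_j$ of at most four inputs. The encoding and the encoded value can each be generated from the other, so $\mathrm{tv}(G(0,\cdot),G(1,\cdot))=\Delta$.

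We build a gate system with coordinates $(u,v,o)\in\mathbb R^{n'}\times\mathbb R^{n'}\times\mathbb R^{m'}$, whose first coordinate is $u_1$. Let $D=2n'+m'$, let $1/\varepsilon$ be a large integer multiple of $D$, and put $\delta=\varepsilon^{10}$. Constants in $O(\cdot)$ now depend only on $\mu$. Set $\bar b_1=\mu/2$ and $\bar b_i=0$ for $i>1$.

To *reset* a coordinate means to use two gates with vectors $\pm e$ along that coordinate, offset 0 and weight $1/(\varepsilon\delta)$. There are four consecutive windows of length $\delta$, and the last one ends at time $1-\varepsilon^6$.

1. Reset all coordinates of $v$ and $o$.
2. For each $i$, use a gate with vector $e_{u_i}-e_{v_i}$, offset $-\bar b_i$ and weight $\varepsilon/\delta$.
3. For each $j$ and each $\rho\in\{0,1\}^{S_j}$ on which $G_j$ equals 1, use a gate with vector $\sum_{i\in S_j}(2\rho_i-1)e_{v_i}-e_{o_j}$, offset $\varepsilon(\tfrac12-\sum_i\rho_i)$ and weight $\varepsilon^2/\delta$.
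4. Reset all coordinates of $u$ and $v$.

Apply Lemma 8 with $P=\varepsilon^{-11}$. Then $hw_j\le\varepsilon^4$ for every gate. Part 3 of the theorem follows from (6), because the other features have norm at most $1/P$.

**What the gates compute.** Let $t_0$ be the first step in the first window, and let $t_1$ be the first step after the last window. No gate acts before $t_0$, so $X_{t_0}\sim\mathcal N(s\mu t_0h\,e_1,\ t_0h\,I)$.

Define $r_i=\mathbf 1\{u_i>\bar b_i\}$ at step $t_0$. These bits are independent, and all but $r_1$ are uniform. If $q_s=\Pr[r_1=1\mid s]$, then $q_1-q_0=E_\mu+O(\varepsilon^6)$. The laws of $G(r)$ for $s=0$ and $s=1$ are therefore at distance

$$|q_1-q_0|\,\Delta=E_\mu\Delta+O(\varepsilon^6).\tag{7}$$

Consider the event on which all of the following hold:

- every coordinate of $X_{t_0}$ has absolute value at most $1/(2\varepsilon)$;
- $|u_i-\bar b_i|>3\varepsilon$ at step $t_0$, for every $i$;
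- in each coordinate, the noise and the challenge drift, summed over any subinterval of $[t_0,t_1]$, have absolute value at most $\varepsilon^4$.

The event fails with probability $O(D\varepsilon)$, by Chebyshev's inequality, the bound on the Gaussian density, and Kolmogorov's maximal inequality. We work on this event.

A reset leaves its coordinate in $[-2\varepsilon^4,2\varepsilon^4]$, provided the coordinate starts at absolute value at most $3/(4\varepsilon)$. For the upper bound, consider the last step of the window at which the coordinate is nonpositive. From then on, it rises by at most one gate step plus $\varepsilon^4$. If there is no such step, the gate pushes it down by at least $1/\varepsilon-\varepsilon^4$ in total, so it ends negative. The lower bound is symmetric.

In window 2, the argument of gate $i$ stays within $2\varepsilon+O(\varepsilon^4)$ of the value of $u_i-\bar b_i$ at step $t_0$. So the gate is active throughout the window if $r_i=1$, and inactive throughout otherwise. The window ends with $v_i=\varepsilon r_i+O(\varepsilon^4)$.

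In window 3, every coordinate moves by $O(D\varepsilon^2)$. The argument of gate $(j,\rho)$ is therefore

$$\varepsilon\big(\tfrac12-\#\{i\in S_j:r_i\ne\rho_i\}\big)+O(D\varepsilon^2).$$

So the gate is active exactly when $r$ agrees with $\rho$ on $S_j$. The window ends with $o_j=\varepsilon^2G_j(r)+O(\varepsilon^4)$.

After window 4, every coordinate of $X_{t_1}$ is within $O(\varepsilon^4)$ of the corresponding coordinate of $(0,0,\varepsilon^2G(r))$.

**Upper bound.** Let $Y=(0,0,\varepsilon^2G(r),\tilde z_{t_1})$. By Lemma 8 and Markov's inequality, $\|\theta_{t_1}/M-Y\|=O(\sqrt D\varepsilon^4)$, except with probability $O(D\varepsilon)$. There remain $\Theta(\varepsilon^6T)$ steps, whose randomness is independent of $\theta_{t_1}$ and $Y$. We change the run in two ways.

- We use challenge label 0 in the remaining steps. By (6), this costs $O(\varepsilon^3)$.
- We start the remaining steps from $MY$. By Fact C, this costs $O(\sqrt D\varepsilon^4/\varepsilon^3)+O(D\varepsilon)=O(D\varepsilon)$.

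The final model is now a randomized function of $G(r)$, and this function does not depend on $s$. By (7), $\mathrm{Adv}\le E_\mu\Delta+O(D\varepsilon)$.

**Lower bound.** No gate acts on $X$ after $t_1$, so each $o_j$ receives only Gaussian noise of variance $O(\varepsilon^6)$. By Lemma 8, rounding the $o$-coordinates of $\theta_T/(M\varepsilon^2)$ recovers $G(r)$, except with probability $O(D\varepsilon)$.

Decoding $G(r)$ as in Fact B gives a sample from $C_{r_1}$. Applying a test of advantage $\Delta'$ to this sample gives an attacker with advantage at least $E_\mu\Delta'-O(D\varepsilon)$. The optimal test has $\Delta'=\Delta$.

Choosing $\varepsilon$ so that the error terms are at most $\gamma$ proves parts 1 and 2. ∎

### A.5 Proofs of Corollaries 5 and 6

In both proofs, choose rational $p,\sigma$ and a polynomially bounded $T$ that meet the conditions of Theorem 4. For example, take $p=1$, a large perfect square $T$, and $\sigma=\sqrt T/\mu$.

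*Proof of Corollary 5.* Take $\gamma<E_\mu/24$. The cases $\Delta\ge2/3$ and $\Delta\le1/3$ give advantages that differ by at least $E_\mu/3-2\gamma>E_\mu/4$. An estimate within $E_\mu/8$ separates them. ∎

*Proof of Corollary 6.* We use the encryption scheme of Goldwasser and Micali [21]. Let $C_b(r)=y^br^2\bmod W$, where $r$ is a uniform $3n$-bit integer. Multiplication and division have logarithmic-depth circuits that can be constructed in polynomial time [6]. So these samplers have polynomial-size branching programs, which can be constructed from $(W,y)$.

Apply Theorem 4. Let $y$ be a random square for $\mathsf{Safe}_n$, and a random non-square of Jacobi symbol $+1$ for $\mathsf{Leaky}_n$. The instance is a polynomial-time function of $(W,y)$, so the two distributions are computationally indistinguishable.

The residue $r\bmod W$ is within $2^{-n}$ of uniform. If $y$ is a square, multiplication by one of its square roots permutes $\mathbb Z_W$, so $\Delta\le2^{1-n}$. This gives part 1.

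If $y$ is a non-square, the factorization of $W$ decodes $b$ whenever $r$ is a unit. That happens with probability $1-2^{-\Omega(n)}$. Part 2 of Theorem 4 now gives part 2, with the factorization as the key.

Part 3 holds on $\mathsf{Leaky}_n$ by soundness, and it transfers to $\mathsf{Safe}_n$ by indistinguishability.

Part 4 holds on $\mathsf{Safe}_n$ by part 1. A polynomial-time attacker reads polynomially many bits of $\theta_T$. By the proof of Lemma 7, Game 1 can be simulated against it in polynomial time with negligible error. If its expected advantage on the two distributions differed by a constant, this simulation would distinguish them. So part 4 holds on $\mathsf{Leaky}_n$ as well. ∎
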